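\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float}
\floatstyle{boxed}
\restylefloat{figure}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Scheduling Without Money Under Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on $n$ selfish machines that receive no payments and are bound by their declarations. For one task, Giannakopoulos, Koutsoupias and Kyropoulou gave a non-truthful algorithm whose pure Nash equilibria are all nearly optimal, although truthful mechanisms lose a factor of $(n+1)/2$. These equilibria presume that the machines know each other's execution times. We ask how much of the advantage survives when they know only a prior distribution.

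For one task and i.i.d.\ times of finite support, the best ratio of expected makespan to expected optimum that can be guaranteed at a Bayes--Nash equilibrium is exactly $(n+1)^2/(4n)$. For $n^2$ or more tasks, there is an independent, non-identical prior under which every equilibrium of every algorithm has ratio at least $n-2\sqrt n-O(1)$. So the known truthful $n$-approximation is optimal up to lower-order terms, even among non-truthful algorithms designed for the prior. The previous lower bound was $(n+1)/2$ and covered only truthful mechanisms. On related machines our bound is tight up to an additive constant, and we determine the optimal truthful ratio there, to the same precision, for every number of tasks. Finally, under independent priors of finite support, Bayesian truthfulness is without loss for one task, but can cost a factor of $\Theta(n)$ for many.
\end{abstract}

\section{Introduction}

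We work in the model of scheduling without payments due to Koutsoupias~\cite{K14}. Tasks must be assigned to $n$ machines so as to minimize the makespan. Each machine knows her own execution times and wishes to work as little as possible. The designer has no money, but can hold a machine to her word: a task runs for the larger of its declared and its true time.

For one task, the optimal ratio of a truthful mechanism is $(n+1)/2$~\cite{K14}. For many tasks, Giannakopoulos, Koutsoupias and Kyropoulou~\cite{GKK} showed that the LP relaxation yields a truthful mechanism of ratio at most $n$, leaving a gap of about a factor of two. They also pointed out that the Revelation Principle does not apply to this model, and designed a non-truthful algorithm for one task with pure Price of Anarchy arbitrarily close to $1$.

The improvement from $(n+1)/2$ to $1$ changes two things at once. Truthfulness is dropped, and the declaration of a machine is allowed to depend on the true times of the \emph{other} machines. In the equilibrium exhibited in~\cite{GKK}, for example, each slow machine computes her declaration from the true time of the fastest one. It is natural to separate the two changes:
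\begin{quote}
\emph{How much can be gained by giving up truthfulness, if the execution times of a machine are hidden from the other machines as well as from the designer?}
\end{quote}
In the usual quasi-linear setting, one would answer this by passing from Bayes--Nash equilibria to Bayesian truthful mechanisms. That reduction is not available here. A machine who overbids really does run slowly, and a truthful mechanism cannot reproduce this. Failures of this kind are known under partial verification~\cite{GL86} and costly reporting~\cite{KC16}. The worst-case loss from insisting on truthfulness was named the \emph{revelation gap} by Feng and Hartline~\cite{FH18}, in the context of prior-independent design.

The closest work with random inputs is that of Zhang~\cite{Z18}. For one task and i.i.d.\ times, he bounds the expected ratio of the mechanism of~\cite{K14} by a constant that depends on the distribution. He does not consider other algorithms or their equilibria. Much more is known when payments are allowed and declarations are not binding. The optimal truthful ratio is then $n$ for deterministic mechanisms~\cite{CKK23} and, for $n\geq3$, it is $(n+1)/2$ for mechanisms that are truthful in expectation~\cite{ACKKS26,WXZ26,L26}. Bayesian versions of that problem are studied in~\cite{CHMS13,GK17,M26}.

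\paragraph{Our Results.}
All our priors are independent across machines and have finite support. We compare the expected makespan with the expected optimum. Our lower bounds allow the designer to know the prior and to choose the equilibrium, so they apply to the Price of Stability as well as to the Price of Anarchy.

In Section~\ref{sec:one} we show that for one task and i.i.d.\ times the optimal worst-case ratio is exactly $(n+1)^2/(4n)$. Thus the improvement of~\cite{GKK} relies on what the machines know about each other. With only a prior, the truthful guarantee can be improved by less than a factor of two.

Our main result, in Section~\ref{sec:many}, is that with many tasks even this factor disappears. For $m\geq n^2$ identical tasks we give a non-identical prior, with at most three types per machine, under which all equilibria of all algorithms have ratio at least $n-2\sqrt n-O(1)$. Hence the LP mechanism of~\cite{GKK}, which is truthful and uses no prior, is worst-case optimal up to a factor of $1+o(1)$.

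In Section~\ref{sec:truthful} we prove, for all $n$ and $m$, that truthful mechanisms have ratio at least
\begin{equation}\label{eq:rho}
\rho(n,m)=\max_{k=1,\dots,\min\{n,m\}}\left(1+\frac{k(n-k)}{k+1}\right).
\end{equation}
This is $(n+1)/2$ for one task, at least $(2n-1)/3$ for two tasks, and $n-2\sqrt n+O(1)$ for $m\geq\sqrt n$. We give a truthful mechanism with ratio at most $\rho(n,m)+25$ on related machines. For unrelated machines we determine the leading term when there are many tasks, and leave the second-order term open.

Finally, in Section~\ref{sec:revelation} we compare truthful and non-truthful algorithms on one and the same prior. For one task, every equilibrium is matched by a Bayesian truthful mechanism. For $m\geq n^2$ tasks, an equilibrium can beat all such mechanisms by a factor of $(\frac12-o(1))n$. So our main lower bound could not have been obtained from a general reduction to the truthful case.

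\section{Model and Notation}

There are $n\geq2$ machines and $m$ tasks. Machine $i$ has true times $\mathbf t_i=(t_{i,1},\dots,t_{i,m})$, called her \emph{type}, and declares a vector $\hat{\mathbf t}_i$. All times are positive. An \emph{algorithm} maps the declarations, measurably, to a random assignment of all the tasks. We write $A_{i,j}$ for the indicator that task $j$ goes to machine $i$, and $a_{i,j}=\Pr[A_{i,j}=1]$. The \emph{load} of machine $i$ is
\[
Z_i=\sum_{j}A_{i,j}\max\{\hat t_{i,j},t_{i,j}\}.
\]
Her \emph{cost} is $\E[Z_i]$, and the expected makespan is $\M=\E[\max_iZ_i]$. The optimal makespan for the true times is denoted by $\OPT$.

An algorithm is a \emph{truthful mechanism} if declaring her type minimizes the cost of each machine, whatever the others declare. Its approximation ratio is the supremum of $\M/\OPT$ over all instances.

The machines are \emph{related} if $t_{i,j}=\tau_iw_j$ for some task sizes $w_j$, and the tasks are \emph{identical} if in addition all $w_j=1$. These are restrictions on the true times only. Declarations may always be arbitrary vectors.

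\paragraph{Incomplete Information.}
A \emph{prior} consists of one distribution of types for each machine, with finite support. Types are drawn independently. Each machine observes only her own type and chooses a declaration, possibly using private randomness. The strategies form a (Bayes--Nash) \emph{equilibrium} if no type of any machine can lower her expected cost by deviating. We write $C_i(\mathbf t_i)$ for the equilibrium cost of machine $i$ conditioned on her type. It is finite, since the truth costs at most $\sum_jt_{i,j}$. The \emph{ratio} of an equilibrium is $\M/\E[\OPT]$, where $\M$ now also averages over types and declarations.

An algorithm is \emph{Bayesian truthful} if truth-telling is an equilibrium. A truthful mechanism is Bayesian truthful for every prior, so our lower bounds for equilibria apply to it too.

\begin{fact}\label{fact:eq}
At every equilibrium, and for every machine $i$:
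\begin{enumerate}
\item[(a)] almost every declaration made by type $\mathbf t_i$ gives her expected cost exactly $C_i(\mathbf t_i)$;
\item[(b)] if $\mathbf t_i\leq\mathbf t_i'$ coordinatewise, then $C_i(\mathbf t_i)\leq C_i(\mathbf t_i')$;
\item[(c)] if $m=1$, then $C_i(t)/t$ is nonincreasing in $t$, and type $t$ receives the task with probability at most $C_i(t)/t$.
\end{enumerate}
\end{fact}
\begin{proof}
No declaration costs less than $C_i(\mathbf t_i)$, and those she makes cost $C_i(\mathbf t_i)$ on average. This gives (a). By independence, all types of machine $i$ face the same distribution of opposing declarations. For (b), let the faster type copy the strategy of the slower one. For (c), let the slower type $t'$ copy the faster type $t$, and use $\max\{\hat t,t'\}/t'\leq\max\{\hat t,t\}/t$. The last statement holds because the task takes at least $t$ whenever she receives it.
\end{proof}

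Our lower bounds for many tasks exploit loads of very different orders of magnitude. The maximum of such loads is almost their sum, however they are correlated.

\begin{fact}\label{fact:scales}
Let $Y_1,\dots,Y_q\geq0$ with $q\leq n$, and suppose that $Y_i\leq\eta Y_l$ whenever $i<l$ and $Y_l>0$. Then $\sum_iY_i\leq(1+n\eta)\max_iY_i$.
\end{fact}
\begin{proof}
Compare every term with the last nonzero one.
\end{proof}

\section{Bayes--Nash Equilibria}

\subsection{Warm Up: The Case of One Task}\label{sec:one}

With one task a type is a number $t_i$, the optimum is $\min_it_i$, and $\M=\sum_i\E[C_i(t_i)]$.

\begin{theorem}\label{thm:one}
Consider one task and $n$ machines. For every i.i.d.\ prior there is a Bayesian truthful mechanism with ratio at most $\frac{(n+1)^2}{4n}$. Conversely, for every $\varepsilon>0$ there is an i.i.d.\ prior under which every equilibrium of every algorithm has ratio at least $\frac{(n+1)^2}{4n}-\varepsilon$.
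\end{theorem}

The proof uses two claims. The first says that, however many machines there are, the makespan cannot fall below the harmonic mean of the time of a single machine.

\begin{claim}\label{cl:harmonic}
If the types are i.i.d.\ copies of $t$, then every equilibrium has $\M\geq1/\E[1/t]$.
\end{claim}
\begin{proof}
By Fact~\ref{fact:eq}(b), $C_i(t)$ is nondecreasing, so its covariance with $1/t$ is nonpositive. The task is always allocated, so Fact~\ref{fact:eq}(c) gives
\[
1\leq\sum_i\E[C_i(t)/t]\leq\sum_i\E[C_i(t)]\cdot\E[1/t]=\M\cdot\E[1/t].\qedhere
\]
\end{proof}

For the upper bound we use the mechanism of Figure~\ref{fig:balanced}. We define it for general independent priors, since we need it again in Section~\ref{sec:revelation}. Balancing by a quadratic objective is the device behind Fujishige's lexicographically optimal bases~\cite{F80}. The resulting pooling of types resembles the ironing of Hartline and Roughgarden for money burning~\cite{HR08}.

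\begin{figure}[ht]
\emph{Parameters:} for each machine $i$, a positive function $u_i$ on her types, such that $u_i(t)$ is nonincreasing and $t\,u_i(t)$ is nondecreasing.

\smallskip
On profiles in the support of the prior, use allocation probabilities $a_i(\mathbf t)$ that minimize
\[
\sum_i\E\left[\frac{x_i(t_i)^2}{u_i(t_i)}\right],\qquad\text{where }x_i(t)=\E_{\mathbf t_{-i}}[a_i(t,\mathbf t_{-i})].
\]
If some machine declares a value outside her support, give the task to the first such machine.
\caption{The Balanced mechanism for one task.}
\label{fig:balanced}
\end{figure}

\begin{claim}\label{cl:balanced}
Let $r_i(t)=x_i(t)/u_i(t)$. On the support of the prior, the Balanced mechanism gives the task only to machines with minimum $r_i(t_i)$. Each $r_i$ is nondecreasing, and the mechanism is Bayesian truthful.
\end{claim}
\begin{proof}
A minimizer exists by compactness. The derivative of the objective with respect to $a_i(\mathbf t)$ is $2\Pr[\mathbf t]\,r_i(t_i)$, which proves the first statement. It follows that
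\begin{equation}\label{eq:priority}
r_i(s)<r_i(s')\quad\Longrightarrow\quad x_i(s)\geq x_i(s').
\end{equation}
Indeed, if type $s'$ has a positive chance of getting the task against $\mathbf t_{-i}$, then type $s$ is the unique minimizer against $\mathbf t_{-i}$ and gets it for certain.

Let $t<t'$. If $r_i(t)>r_i(t')$, then $x_i(t)=r_i(t)u_i(t)>r_i(t')u_i(t')=x_i(t')$, contradicting~\eqref{eq:priority}. So $r_i$ is nondecreasing, and hence so is $t\,x_i(t)=r_i(t)\cdot t\,u_i(t)$. Overbidding within the support is therefore not profitable.

Moreover, $x_i(t)\geq x_i(t')$. This follows from~\eqref{eq:priority} if $r_i(t)<r_i(t')$, and from the monotonicity of $u_i$ if $r_i(t)=r_i(t')$. So underbidding within the support is not profitable either. Finally, leaving the support costs type $t$ at least $t\geq t\,x_i(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Write the common distribution as $t(V)$, where $V$ is uniform on $(0,1)$ and $t(\cdot)$ is nonincreasing. The maximum of $n$ copies of $V$ has density $nv^{n-1}$, so
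\[
\E[\OPT]=\int_0^1nv^{n-1}t(v)\,dv.
\]

For the lower bound consider $t(v)=v^{-(n-1)/2}$. Then $\E[1/t]=\frac2{n+1}$ and $\E[\OPT]=\frac{2n}{n+1}$. To obtain finite support, round $v$ up to a multiple of $1/N$. This does not increase $\E[\OPT]$, and $\E[1/t]$ tends to $\frac2{n+1}$ as $N\to\infty$. Claim~\ref{cl:harmonic} now gives the bound.

For the upper bound run the Balanced mechanism with $u_i(t)=1/t$. Its objective is symmetric and strictly convex in the values $x_i(t)$, so all machines have the same function $x$. The cost of type $t$ is $r(t)=t\,x(t)$.

Fix a value $c$ of $r$. Since $r$ is nondecreasing, the types with $r(t)=c$ correspond to an interval $(\alpha,\beta)$ of values of $v$. By Claim~\ref{cl:balanced}, the task goes to such a type exactly when the fastest machine has such a type. Therefore
\[
\beta^n-\alpha^n=n\,c\,H,\qquad\text{where }H=\int_\alpha^\beta\frac{dv}{t(v)}.
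\]
These types contribute $nc(\beta-\alpha)=(\beta-\alpha)(\beta^n-\alpha^n)/H$ to $\M$. They contribute $G=\int_\alpha^\beta nv^{n-1}t(v)\,dv$ to $\E[\OPT]$. By the Cauchy--Schwarz inequality,
\[
GH\geq n\left(\int_\alpha^\beta v^{\frac{n-1}2}dv\right)^2
=\frac{4n}{(n+1)^2}\left(\beta^{\frac{n+1}2}-\alpha^{\frac{n+1}2}\right)^2
\geq\frac{4n}{(n+1)^2}(\beta-\alpha)(\beta^n-\alpha^n),
\]
where the last step is $\alpha\beta^n+\alpha^n\beta\geq2(\alpha\beta)^{(n+1)/2}$. So the contribution to $\M$ is at most $\frac{(n+1)^2}{4n}G$. Summing over the values $c$ completes the proof.
\end{proof}

\subsection{The General Case}\label{sec:many}

\begin{theorem}\label{thm:many}
For $n$ machines and $m\geq n^2$ identical tasks, there is an independent prior with at most three types per machine under which every equilibrium of every algorithm has ratio at least $n-2\sqrt n-O(1)$. The implied constant is absolute.
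\end{theorem}

We first describe the idea. Each machine is fast with probability about $1/\sqrt n$, and the fast machines have to share the work. A fast machine could pose as a slow one, so every slow machine must carry as much expected load as a fast one. She does so by receiving a task very rarely. If the slow machines run on different time scales, then by Fact~\ref{fact:scales} their expected loads add up in the makespan.

A non-truthful algorithm has a way out. It can ask all slow machines to overbid to a common value, and then load them simultaneously. We will see in Section~\ref{sec:revelation} that this works. To prevent it, we add rare breakdowns. They are too rare to affect the optimum, but each slow machine is now occasionally the best one available, and in that event a large overbid is very expensive.

The prior is given in Figure~\ref{fig:prior}. In this subsection we set $\varepsilon=1/(K\ln K)$, keep $n$ and $m$ fixed, and let $K\to\infty$. All $o(1)$ terms here refer to this limit, and none of them depends on the algorithm or the equilibrium.

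\begin{figure}[ht]
\[
\begin{array}{l|ccc}
&\text{fast: }\tau_i=1&\text{regular: }\tau_i=T_i&\text{broken: }\tau_i=T_{n+1}\\\hline
i=1&0&1-\varepsilon&\varepsilon\\
i=2,\dots,n&p&1-p-\varepsilon&\varepsilon
\end{array}
\]
\caption{The probabilities of the three types of machine $i$, who needs time $\tau_i$ for each task. Here $p=1/\sqrt n$ and $T_i=\sqrt n\,K^{i-1}$.}
\label{fig:prior}
\end{figure}

Let $J\sim\mathrm{Bin}(n-1,p)$ be the number of fast machines, and put
\[
\Lambda=\sum_{k\geq1}\Pr[J=k]\left\lceil\frac mk\right\rceil+\Pr[J=0]\,m\sqrt n.
\]

\begin{claim}\label{cl:opt}
We have $\E[\OPT]\leq\Lambda+o(1)$ and $\Lambda\leq\frac m{\sqrt n}\left(1+\frac1{\sqrt n}+O\left(\frac1n\right)\right)$.
\end{claim}
\begin{proof}
If $J\geq1$, split the tasks evenly among the fast machines. If $J=0$ and machine $1$ is regular, give her everything. These cases contribute at most $\Lambda$. Otherwise, let $i\geq1$ be maximal such that machines $1,\dots,i$ are all broken. This has probability at most $\varepsilon^i$, and then $\OPT\leq mT_{i+1}$. The contribution is at most $m\sqrt n/(\ln K)^i=o(1)$.

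For the second statement, note that for $J\geq1$
\[
\frac1J\leq\frac1{J+1}+\frac1{(J+1)(J+2)}+\frac8{(J+1)(J+2)(J+3)}.
\]
The identity $\binom{n-1}k/\big((k+1)\cdots(k+d)\big)=\binom{n-1+d}{k+d}/\big(n\cdots(n+d-1)\big)$ gives
\[
\E\left[\frac1{(J+1)\cdots(J+d)}\right]\leq(np)^{-d}=n^{-d/2}.
\]
Also $\Pr[J=0]\leq e^{1-\sqrt n}$. Hence
\[
\Lambda/m\leq n^{-1/2}+n^{-1}+8n^{-3/2}+1/m+\sqrt n\,e^{1-\sqrt n},
\]
and the claim follows from $m\geq n^2$.
\end{proof}

Now fix an algorithm and an equilibrium. We say that a regular machine $i\geq2$ \emph{inflates} if she declares more than $\sqrt K\,T_i$ for at least one task. Let $\delta_i$ be the probability that she inflates given that she is regular, and let $\delta=\max_{i\geq2}\delta_i$.

\begin{claim}\label{cl:inflate}
If $\M\leq m\sqrt n$, then $\delta=o(1)$.
\end{claim}
\begin{proof}
Consider the event that machines $1,\dots,i-1$ are broken, machines $i,\dots,n$ are regular, and machine $i$ inflates. All machines other than $i$ then have true time at least $T_{i+1}=KT_i$ per task. So some task runs for at least $\sqrt K\,T_i$, wherever it is assigned. By independence,
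\[
m\sqrt n\geq\M\geq\varepsilon^{i-1}(1-p-\varepsilon)^{n-i+1}\delta_i\cdot\sqrt K\,T_i
\geq\delta_i\,(1-p-\varepsilon)^n\frac{\sqrt K}{(\ln K)^{n}}
\]
for large $K$. The coefficient of $\delta_i$ tends to infinity.
\end{proof}

\begin{claim}\label{cl:add}
If $\delta=o(1)$, then $\M\geq(1-o(1))\,m(\sqrt n-1)$. This also holds for the prior with $\varepsilon=0$.
\end{claim}
\begin{proof}
For $i\geq2$, let $c_i$ be the equilibrium cost of the regular type of machine $i$. Let $X$ be the expected number of tasks given to machine $1$.

We first count tasks. By Fact~\ref{fact:eq}(b) the fast type of machine $i$ has cost at most $c_i$, so she executes at most $c_i$ tasks in expectation. A machine $i\geq2$ who is not fast needs time at least $K$ per task. Such machines therefore execute at most $n\M/K$ tasks altogether, in expectation. Thus
\begin{equation}\label{eq:count}
m\leq X+p\sum_{i\geq2}c_i+\frac{n\M}K.
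\end{equation}

Next we bound the makespan. Let $Y_1$ be $T_1$ times the number of tasks of machine $1$. For $i\geq2$, let $Y_i=Z_i$ if machine $i$ is regular and does not inflate, and $Y_i=0$ otherwise. Then $Y_i\leq Z_i$ for all $i$, and $\E[Y_1]=\sqrt n\,X$. By Fact~\ref{fact:eq}(a), discarding the inflated declarations removes only a proportional part of the cost:
\[
\E[Y_i]=(1-p-\varepsilon)(1-\delta_i)\,c_i\qquad(i\geq2).
\]
Each $Y_i$ is either zero or lies in $[T_i,\,m\sqrt K\,T_i]$. So Fact~\ref{fact:scales} applies to every realization, with $\eta=m/\sqrt K$. Taking expectations,
\[
\left(1+\frac{nm}{\sqrt K}\right)\M\geq\sqrt n\,X+(1-p-\varepsilon)(1-\delta)\sum_{i\geq2}c_i
\geq(1-o(1))(\sqrt n-1)\Big(X+p\sum_{i\geq2}c_i\Big),
\]
where we used $(1-p)/p=\sqrt n-1$. Together with~\eqref{eq:count}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
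Either $\M>m\sqrt n$, or Claims~\ref{cl:inflate} and~\ref{cl:add} apply. In both cases $\M\geq(1-o(1))\,m(\sqrt n-1)$. By Claim~\ref{cl:opt}, for a sufficiently large $K$ depending only on $n$ and $m$,
\[
\frac{\M}{\E[\OPT]}\geq\frac{n-\sqrt n}{1+1/\sqrt n+O(1/n)}\geq n-2\sqrt n-O(1).\qedhere
\]
\end{proof}

The construction gives each machine a time scale of her own. We do not know the optimal ratio for many tasks when the machines are identically distributed.

\section{Truthful Mechanisms}\label{sec:truthful}

The LP mechanism is truthful and has ratio at most $n$ on all instances~\cite{GKK}, so Theorem~\ref{thm:many} already settles the leading term for many tasks. We now look at the dependence on $m$, and at the term $2\sqrt n$. Write
\[
g(x)=1+\frac{x(n-x)}{x+1}=n+3-(x+1)-\frac{n+1}{x+1},
\]
so that $\rho(n,m)$ in~\eqref{eq:rho} is the maximum of $g$ over $1,\dots,\min\{n,m\}$. We always have $\rho(n,m)\leq n+3-2\sqrt{n+1}$. If $m\geq\lfloor\sqrt n\rfloor$, the choice $k=\lfloor\sqrt n\rfloor$ comes within $1/2$ of this value.

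\subsection{The Lower Bound}

The next theorem extends the bound of Koutsoupias~\cite{K14}, which is the case $k=1$. The idea that a slow machine must work as much as she would if she were fast comes from his proof.

\begin{theorem}\label{thm:truthful-lower}
Every truthful mechanism for $n$ machines and $m$ tasks has approximation ratio at least $\rho(n,m)$, even on related machines.
\end{theorem}
\begin{proof}
Suppose that the ratio on related machines is $R<\infty$. Relabelling the machines by a uniformly random permutation preserves truthfulness and this guarantee. So we may assume that, under truthful declarations, machines of equal type have equal cost.

Fix $k\leq\min\{n,m\}$. Take $k-1$ tasks of size $1$ and $m-k+1$ tasks of size $1/(m-k+1)$. The total size is $k$. Let the first $k$ machines be fast, with $\tau_i=1$, and let $\tau_{k+l}=K^l$ for $l=1,\dots,n-k$, where $K$ is large. Then $\OPT\leq1$ and $\M\leq R$, so the slow machines receive total size at most $nR/K$ in expectation. If $Y_0$ is the largest load of a fast machine, then $\E[Y_0]\geq(k-nR/K)/k$.

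Let $Y_l$ be the load of machine $k+l$. Consider the instance in which she alone is changed to be fast. By the same reasoning and by symmetry, each of its $k+1$ fast machines has cost at least $(k-nR/K)/(k+1)$. In that instance she could declare her original times, for a cost of exactly $\E[Y_l]$. Truthfulness therefore gives $\E[Y_l]\geq(k-nR/K)/(k+1)$.

For $l=0,\dots,n-k$, the value $Y_l$ is either zero or lies in $[K^l/m,\,kK^l]$. Fact~\ref{fact:scales} with $\eta=km/K$ yields
\[
\left(1+\frac{nkm}K\right)R\geq\left(k-\frac{nR}K\right)\left(\frac1k+\frac{n-k}{k+1}\right).
\]
Letting $K\to\infty$ gives $R\geq g(k)$.
\end{proof}

\subsection{The Rounded Mechanism}

For the upper bound we take, for each task, the allocation probabilities of the single-task mechanism of~\cite{K14}, and correlate the tasks by the rounding of Shmoys and Tardos~\cite{ST93}. Rounding while preserving the probabilities is a standard step in scheduling with payments~\cite{LS09,LY08,L26}. What is new here is the analysis.

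\begin{fact}[\cite{ST93}]\label{fact:round}
For all times $\hat t_{i,j}$ and all $a_{i,j}\geq0$ with $\sum_ia_{i,j}=1$, there is a random assignment with $\Pr[A_{i,j}=1]=a_{i,j}$ in which every machine $i$ always satisfies
\[
\sum_jA_{i,j}\hat t_{i,j}\leq\sum_ja_{i,j}\hat t_{i,j}+\max_j\hat t_{i,j}.
\]
\end{fact}
\begin{proof}
For each machine, pour her fractions $a_{i,j}$ into slots of capacity $1$, in order of nonincreasing time. This is a fractional matching of all tasks to slots, and hence a convex combination of integral ones. A task matched to any slot but the first takes no longer than the fractional load of the preceding slot, which is full.
\end{proof}

\begin{figure}[ht]
\begin{enumerate}
\item Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. For all $i,j$ compute
\[
a_{i,j}=\Pr\Big[U_i\hat t_{i,j}=\min_lU_l\hat t_{l,j}\Big].
\]
\item Draw an assignment with these probabilities as in Fact~\ref{fact:round}.
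\end{enumerate}
\caption{The Rounded mechanism. Step 1 is an equivalent description of the probabilities of~\cite{K14}.}
\label{fig:rounded}
\end{figure}

\begin{theorem}\label{thm:truthful-upper}
The Rounded mechanism of Figure~\ref{fig:rounded} is truthful on all instances. On related machines its approximation ratio is at most $\rho(n,m)+25$.
\end{theorem}

Fix a related instance with truthful declarations. Scale the task sizes and the unit of time so that $\OPT=1$ and the speeds $s_i=1/\tau_i$ satisfy $1=s_1\geq\dots\geq s_n$. Then every size $w_j$ is at most $1$. Let
\[
W=\sum_jw_j,\qquad P(y)=\prod_{l=1}^n(1-ys_l),\qquad c=W\int_0^1P(y)\,dy.
\]
Machine $i$ receives each task with probability $s_i\int_0^1\prod_{l\neq i}(1-ys_l)\,dy$. Her cost is therefore
\[
L_i=W\int_0^1\prod_{l\neq i}(1-ys_l)\,dy.
\]

\begin{claim}\label{cl:loads}
We have $L_i\geq c$ for all $i$, and $\sum_i(L_i-c)=c$.
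\end{claim}
\begin{proof}
The difference $L_i-c=W\int_0^1ys_i\prod_{l\neq i}(1-ys_l)\,dy$ is nonnegative. Summing over $i$ gives $-W\int_0^1yP'(y)\,dy$. This equals $c$ by integration by parts, since $P(1)=0$.
\end{proof}

Let $q=\min\{n,m\}$, $S=\sum_{i\leq q}s_i$ and $Q=\sum_{i\leq q}s_i^2$. Put $\lambda=S/Q\geq1$ and $\kappa=S^2/Q\in[1,q]$. The number $\kappa$ plays the role of the number $k$ of fast machines in the lower bound.

\begin{claim}\label{cl:price}
We have $c\leq\kappa/(\kappa+1)$.
\end{claim}
\begin{proof}
An optimal schedule uses at most $q$ machines, so $W\leq S$. For $y\in[0,1)$, the function $s\mapsto\ln(1-ys)/s=-\sum_{d\geq1}y^ds^{d-1}/d$ is concave on $(0,1]$. Apply Jensen's inequality to $s_1,\dots,s_q$ with weights $s_i/S$. The weighted mean is $1/\lambda$, so
\[
\ln P(y)\leq\sum_{i\leq q}\ln(1-ys_i)\leq S\lambda\ln(1-y/\lambda)=\kappa\ln(1-y/\lambda).
\]
Hence $c\leq S\int_0^\lambda(1-y/\lambda)^\kappa\,dy=\kappa/(\kappa+1)$.
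\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truthful-upper}]
We first check truthfulness, for arbitrary instances. The cost of a machine is a sum over the tasks and depends only on the probabilities $a_{i,j}$. Fix a machine $i$ and a task $j$, and condition on $D=\min_{l\neq i}U_l\hat t_{l,j}$. If her true time is $t$ and she declares $b$, the corresponding term is $\min\{1,D/b\}\max\{b,t\}$. This is at least $\min\{t,D\}$, with equality at $b=t$.

We return to the related instance. Claims~\ref{cl:loads} and~\ref{cl:price} give $L_i\leq2c\leq2$. By Fact~\ref{fact:round}, we always have $Z_i\leq L_i+1/s_i\leq3/s_i$. Write $z^+=\max\{z,0\}$ and $d_i=(1-2\lambda s_i)^+$. Since $6\lambda\geq2\lambda s_iZ_i$,
\[
\max_iZ_i\leq6\lambda+\sum_i(Z_i-6\lambda)^+\leq6\lambda+\sum_id_iZ_i.
\]
Taking expectations, and using $d_i\leq1$ and Claim~\ref{cl:loads}, we get
\[
\M\leq6\lambda+c\Big(1+\sum_id_i\Big).
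\]
Now $d_1=0$ and $d_i\leq(1-\lambda s_i)^2$. Also $\sum_{i\leq q}(1-\lambda s_i)^2=q-2\lambda S+\lambda^2Q=q-\kappa$. Bounding $d_i$ by $1$ for $i>q$ gives
\[
\sum_id_i\leq n-\kappa-(\lambda-1)^2.
\]
By Claim~\ref{cl:price}, and since $\frac12\leq\frac\kappa{\kappa+1}\leq1$,
\[
\M\leq1+\frac{\kappa(n-\kappa)}{\kappa+1}+6\lambda-\frac{(\lambda-1)^2}2\leq g(\kappa)+24.
\]
Finally, $g'\geq-1$ and $\lceil\kappa\rceil\leq q$, so $g(\kappa)\leq g(\lceil\kappa\rceil)+1\leq\rho(n,m)+1$.
\end{proof}

We have not tried to optimize the constant. The prior of Theorem~\ref{thm:many} is supported on related instances, so our bounds combine as follows.

\begin{corollary}
Let $m\geq n^2$. Consider either the best approximation ratio of a truthful mechanism, or the worst case over independent priors of the best ratio of any equilibrium of any algorithm. On related machines, both are within an additive constant of $n-2\sqrt n$. On unrelated machines, both lie between $n-2\sqrt n-O(1)$ and $n$.
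\end{corollary}

For fixed $m$, Theorems~\ref{thm:truthful-lower} and~\ref{thm:truthful-upper} show that the optimal truthful ratio on related machines is $\frac m{m+1}n+O_m(1)$. Whether $\rho(n,m)+O(1)$ can also be achieved on unrelated machines remains open.

\section{The Revelation Principle}\label{sec:revelation}

So far we have compared worst-case guarantees. We now fix a prior and ask whether some equilibrium can beat all Bayesian truthful mechanisms. For one task it cannot, even though the usual simulation argument fails.

\begin{theorem}\label{thm:rev-one}
Consider one task and any independent prior. For every equilibrium of every algorithm, there is a Bayesian truthful mechanism in which no type of any machine has a larger cost. In particular, its expected makespan is no larger.
\end{theorem}
\begin{proof}
Let $u_i(t)=C_i(t)/t$, where $C_i$ is the cost at the given equilibrium. By Fact~\ref{fact:eq}, $u_i(t)$ is nonincreasing and $t\,u_i(t)$ is nondecreasing. So if $u_i$ vanishes at one type, it vanishes at all of them, and machine $i$ never receives the task. Ignore such machines, and run the Balanced mechanism on the rest with parameters $u_i$. By Claim~\ref{cl:balanced} it is Bayesian truthful. Type $t$ of machine $i$ has cost $r_i(t)C_i(t)$ in it.

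Call that type \emph{overloaded} if $r_i(t)>1$, and suppose that such types exist. By Claim~\ref{cl:balanced}, the Balanced mechanism gives the task to an overloaded type only when all remaining machines are overloaded. In that event the equilibrium does so too. On the other hand, by Fact~\ref{fact:eq}(c), each overloaded type receives the task at equilibrium with probability at most $u_i(t)<x_i(t)$. So overloaded types receive it strictly more often under the Balanced mechanism, a contradiction.
\end{proof}

With many tasks, a non-truthful equilibrium can gain at most a factor of $n$, because the LP mechanism is always available. This is tight up to a factor of about two.

\begin{theorem}\label{thm:rev-many}
For $m\geq n^2$ identical tasks, there are an independent prior and an algorithm with an equilibrium whose expected makespan is smaller than that of every Bayesian truthful mechanism by a factor of $(\frac12-o(1))n$, as $n\to\infty$.
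\end{theorem}
\begin{proof}
Take the prior of Figure~\ref{fig:prior} with $\varepsilon=0$, and with $K$ sufficiently large in terms of $n$ and $m$. Truthful machines never inflate. So, by Claim~\ref{cl:add}, every Bayesian truthful mechanism has $\M\geq m(\sqrt n-2)$.

The following algorithm asks each machine to declare the same value for all tasks. Machine $1$ is allowed the value $T_1$, and the others are allowed $1$ and $T_n$. If some machine makes a declaration that is not allowed, the first such machine gets all the tasks. Otherwise, let $c=\frac m{(n-1)p}+1$ and toss a single coin with success probability $c/T_n$. On success, every machine declaring $T_n$ gets one task, and on failure they all get none. The remaining tasks are split as evenly as possible among the machines declaring $1$, or go to machine $1$ if there is no such machine.

We claim that it is an equilibrium for machine $1$ and the fast machines to tell the truth, and for every regular machine $i\geq2$ to declare $T_n$. Declaring $T_n$ costs exactly $c$, for both types. Declaring $1$ costs a fast machine at most $\E\lceil m/(1+J')\rceil\leq c$, where $J'\sim\mathrm{Bin}(n-2,p)$. It costs a regular machine at least $T_2>c$, since she receives at least one task. Finally, no type prefers to execute all the tasks.

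At this equilibrium, the machines declaring $T_n$ all work at the same time, so together they add at most $(c/T_n)\cdot T_n=c$ to the expected makespan. By Claim~\ref{cl:opt}, $\M\leq\Lambda+c\leq(2+o(1))\,m/\sqrt n$ as $n\to\infty$. Comparing with $m(\sqrt n-2)$ proves the theorem.
\end{proof}

\end{document}
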